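\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ca}{\mathcal}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\epsilon}
\newcommand{\hSig}{\hat\Sigma}

\title{Mode-Wise Minimax Rates in Nonlinear Sufficient Dimension Reduction for Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rates of structure-preserving nonlinear sufficient dimension reduction for tensor-valued predictors. Lin, Li and Xue (2025) bounded the error of the tensor regression operator by $\eps_n^\beta+\eps_n^{-1}n^{-1/2}$, showed that their sufficient predictors are consistent, and conjectured that these obey the same bound. We prove the conjecture and, for bounded kernels, obtain faster rates that depend only on the spectra of the individual modes. If the eigenvalues of mode $k$ decay like $j^{-b_k}$, then its dimension reduction space can be estimated in polynomial time at the rate $n^{-\beta/(2\beta+1+1/b_k)}$. This needs no condition on the spectra of the other modes or on the dependence among the modes, and it is minimax optimal even when the other mode spaces are known. We also find the minimax rates for the regression operator in the Hilbert--Schmidt and prediction norms. Estimators that are linear in the response, including the one behind the best existing rates for generalized sliced inverse regression, can be slower by a power of $n$.
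\end{abstract}

\section{Introduction}

The aim of sufficient dimension reduction (SDR) is to replace a predictor by a few of its functions without losing information about the response \citep{Li1991}. When the predictor is a tensor, it is natural to carry out the reduction within each mode. Linear methods of this kind were introduced by \citet{Li2010} in the Tucker form and by \citet{Zhong2015} in the CP form. \citet{LLX} extended both to reproducing kernel Hilbert spaces (RKHSs), building on the generalized sliced inverse regression (GSIR) of \citet{Lee2013}. Their procedure first estimates a regression operator $R$ by a ridge estimator $\hat R$ and then fits a Tucker or CP subspace to it.

Two theorems make up the asymptotic theory of \citet{LLX}. Under a smoothness condition of order $\beta\in(0,1]$, their Theorem~6 gives
\begin{equation}\label{eq:old}
\|\hat R-R\|=O_P(\eps_n^\beta+\eps_n^{-1}n^{-1/2}),
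\end{equation}
where $\eps_n$ is the ridge parameter; this is the rate of \citet{LiSong}. Their Theorem~7 shows, under a bracketing condition, that the CP fit is consistent. They conjectured that the sufficient predictors also converge at the rate \eqref{eq:old}. To compare rates, we write
\begin{equation}\label{eq:epsb}
\eps_n(b)=n^{-1/(2\beta+1+1/b)},\qquad 1\le b\le\infty .
\end{equation}
The best value of \eqref{eq:old} is $\eps_n(1)^\beta$, which is never faster than $n^{-1/4}$.

\citet{CTL} subsequently sharpened the rate of GSIR. For bounded kernels whose covariance eigenvalues decay like $j^{-\alpha}$, they obtained $\eps_n(\alpha)^\beta$ when $(\alpha-1)/(2\alpha)<\beta\le1$. This is also the minimax rate of unstructured kernel regression in the RKHS norm, for scalar and for Hilbert-valued responses; see \citet{BM} and \citet{LMMG}, which extend \citet{CDV}. These results make no use of an envelope. For a tensor predictor, $\alpha$ is the decay exponent on the entire tensor product space, and it can approach $1$ as the order of the tensor grows.

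A separate line of work concerns low-rank nonparametric regression with a scalar response \citep{IH,Kanagawa,Suzuki}. It shows that the prediction error is governed by the most complex mode, and it is the closest precedent for the idea pursued here. It does not give RKHS-norm rates for the mode spaces, and it does not use a smoothness condition relative to the joint covariance operator.

In this paper we attach to mode $k$ its own covariance operator and its own decay exponent $b_k$. Let $b=\min_kb_k$. For tensors of any order $m$, with arbitrarily dependent modes, we prove the following.
\begin{enumerate}
\item The conjecture of \citet{LLX} is true. With bounded kernels, their estimator in fact converges at the rate $\eps_n(b)^\beta$ if $\beta+1/b>1/2$, and for all $\beta\le1$ under the condition they use for Fisher consistency.
\item The $k$th mode space can be estimated at its own rate $\eps_n(b_k)^\beta$, in polynomial time and for every $\beta>0$. When $b_k>b$, this is faster than the minimax rate for $R$ itself.
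\item A constrained least-squares estimator of $R$ attains $\eps_n(b)^\beta$ in the Hilbert--Schmidt norm and $\eps_n(b)^{\beta+1/2}$ in the prediction norm, with no eigenvalue gap.
\item These rates are minimax optimal, with no logarithmic factors. Estimators that are linear in the response, such as $\hat R$, cannot in general do better than $\eps_n(b^\circ)^\beta$, where $b^\circ=1+(b-1)/m$.
\end{enumerate}
For example, let $\beta=1$, $m=3$ and $b_1=b_2=b_3=4$. Then \eqref{eq:old} gives $n^{-1/4}$, linear estimators are limited to $n^{-2/7}$, and the minimax rate is $n^{-4/13}$.

Section~2 describes the setting, and Section~3 introduces the mode covariance operators. Sections~4 to~7 present the four results in the order above, and Section~8 concludes. All proofs are in the Supplementary Material at the end.

\section{Outline of the Setting}

\subsection{Tensor features and the regression operator}

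Let $X\in\mathbb R^{p_1\times\cdots\times p_m}$ with $m\ge2$, and let $(X_a,Y_a)$, $a=1,\ldots,n$, be independent copies of $(X,Y)$. Let $U_i^{(k)}(X)$, $i=1,\ldots,r$, be the scaled mode-$k$ vectors in the singular value or CP decomposition of $X$. Let $\kappa_1,\ldots,\kappa_m,\kappa_Y$ be kernels with separable RKHSs $\ca H_1,\ldots,\ca H_m,\ca H_Y$. Following \citet{LLX}, define
\[
F=F(X)=\sum_{i=1}^r\phi_{i1}\otimes\cdots\otimes\phi_{im}\in\ca H=\ca H_1\otimes\cdots\otimes\ca H_m,
\qquad G=\kappa_Y(\cdot,Y).
\]
Here $\phi_{ik}$ is $\kappa_k(\cdot,U_i^{(k)}(X))$, with or without its mean subtracted. We treat the map $F$ as given.

For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. We identify $t\otimes h$ with the operator $g\mapsto t\langle h,g\rangle$, and write $V_\eps=V+\eps I$. Let $\Sigma$ be the covariance operator of $F$, and let $\Sigma_{FY}:\ca H_Y\to\ca H$ be the cross-covariance operator of $F$ and $G$. Their sample versions are $\hSig$ and $\hSig_{FY}$, and $E_n$ denotes the sample average.

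\begin{assumption}\label{as:bounded}
The kernels are bounded, and are scaled so that $\|F\|\le1/2$ and $\|G\|\le1/2$.
\end{assumption}

\begin{assumption}\label{as:source}
$\Sigma_{FY}=\Sigma^{1+\beta}S$ for some $\beta>0$ and some bounded operator $S$.
\end{assumption}

Assumption~\ref{as:bounded} is also made by \citet{CTL}, and it covers Gaussian kernels. Assumption~\ref{as:source} is Assumption~6 of \citet{LLX}, except that we allow $\beta>1$. The tensor regression operator and its ridge estimator are
\[
R=\Sigma^\dagger\Sigma_{FY}=\Sigma^\beta S,\qquad \hat R=\hSig_\eps^{-1}\hSig_{FY}.
\]
We will occasionally refer to the linearity condition
\begin{equation}\label{eq:lin}
E(G\mid X)=EG+R^*(F-EF).
\end{equation}
It says that each $E\{g(Y)\mid X\}$, $g\in\ca H_Y$, is an affine function of $F$, which is condition~2 in the Fisher consistency theorem of \citet{LLX}. We do not assume \eqref{eq:lin} unless we say so.

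\subsection{Envelopes}

A \emph{Tucker subspace of size $d$} is a tensor product of subspaces of $\ca H_1,\ldots,\ca H_m$, each of dimension at most $d$. A \emph{CP subspace of size $d$} is the span of tensors $f_{j1}\otimes\cdots\otimes f_{jm}$, $j=1,\ldots,d$, whose factors are orthonormal within each mode. It lies in a Tucker subspace of size $d$, so the next assumption covers both forms.

\begin{assumption}\label{as:env}
$\ran(R)$ is contained in a Tucker subspace of size $d$.
\end{assumption}

A Hilbert--Schmidt operator $A:\ca H_Y\to\ca H$ is a member of $\ca H_1\otimes\cdots\otimes\ca H_m\otimes\ca H_Y$. Its \emph{unfolding} $A_{(k)}$ is the same member viewed as an operator into $\ca H_k$. Under Assumption~\ref{as:env}, the Tucker envelope of $\ran(R)$ is $\ca S_1\otimes\cdots\otimes\ca S_m$, where $\ca S_k=\ran(R_{(k)})$. We call $\ca S_k$ the $k$th \emph{mode space}, and denote its dimension by $d_k$ and its orthogonal projection by $P_k$.

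Unless otherwise stated, $C$ is a constant that depends only on $m$, $d$, $\beta$ and an upper bound for $\|S\|$.

\section{Mode Covariance Operators}

For a positive trace-class operator $V$ on $\ca H$, the \emph{partial trace} $V_k$ is the operator on $\ca H_k$ determined by
\[
\langle f,V_kf\rangle=\sum_i\langle f\otimes w_i,V(f\otimes w_i)\rangle .
\]
Here $\{w_i\}$ is any orthonormal basis of $\bigotimes_{l\ne k}\ca H_l$, and $f$ occupies position $k$. Let $\lambda_j(V)$ be the $j$th largest eigenvalue of $V$, and let $\Gamma_\eps(V)=\sum_j\log\{1+\lambda_j(V)/\eps\}$.

\begin{definition}
The $k$th \emph{mode covariance operator} $\Lambda_k$ is the partial trace of $\Sigma$ on $\ca H_k$. The associated effective dimensions are
\[
D_k(\eps)=1+\Gamma_\eps(\Lambda_k),\qquad
D(\eps)=1+\min\Big\{\Gamma_\eps(\Sigma),\ \sum_{k=1}^m\Gamma_\eps(\Lambda_k)\Big\}.
\]
Mode $k$ has \emph{exponent} $b_k\in[1,\infty]$ if $D_k(\eps)=O(\eps^{-1/b_k})$ as $\eps\to0$. We write $b=\min_kb_k$.
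\end{definition}

The next proposition shows that the exponent of a mode can be read from its kernel and its marginal distribution, however the modes depend on one another.

\begin{proposition}\label{prop:mode}
Suppose Assumption~\ref{as:bounded} holds.
\begin{enumerate}
\item For $\eps\le1$, both $D_k(\eps)$ and $D(\eps)$ are at most $2/\eps$. Thus every mode has exponent $1$.
\item If $\lambda_j(\Lambda_k)=O(j^{-b_k})$ with $b_k>1$, then mode $k$ has exponent $b_k$.
\item If all $\|\phi_{il}\|\le K$, then $\Lambda_k\preceq rK^{2(m-1)}\sum_{i=1}^rE(\phi_{ik}\otimes\phi_{ik})$.
\end{enumerate}
\end{proposition}

For instance, if $X$ is bounded and $\kappa_k$ generates a Sobolev space of order $\nu>p_k/2$, the usual eigenvalue bound \citep{SHS} gives $b_k=2\nu/p_k$. Modes of different lengths then have different exponents.

\section{Asymptotic Theory for the Tucker and CP Estimators}

A low-rank fit is affected by $\hat R-R$ only through low-rank directions. We therefore measure the error in the injective norm
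\[
\|A\|_\vee=\sup\{\|A^*(f_1\otimes\cdots\otimes f_m)\|:\ \|f_1\|,\ldots,\|f_m\|\le1\}\ \le\ \|A\|.
\]
Throughout this section the tuning parameter $\eps=\eps_n$ satisfies
\begin{equation}\label{eq:tune}
\eps\le1,\qquad n\eps\ge\max\{D(\eps),\,C_0\log n\},
\end{equation}
whenever Assumption~\ref{as:bounded} is used; $C_0$ is a large universal constant. Our first theorem needs no envelope.

\begin{theorem}\label{thm:inj}
Suppose Assumptions~\ref{as:bounded} and~\ref{as:source} hold with $\beta\le1$, and \eqref{eq:tune} holds. Then
\begin{equation}\label{eq:inj}
\|\hat R-R\|_\vee=O_P\bigg(\eps^\beta+\sqrt{\frac{D(\eps)}{n\eps}}+\frac{\sqrt{\log n}}{n\eps^{3/2}}\bigg).
\end{equation}
Under \eqref{eq:lin}, the last term can be dropped.
\end{theorem}

By Proposition~\ref{prop:mode} and \eqref{eq:tune}, this bound is never of larger order than \eqref{eq:old}.

We now turn to the estimator of \citet{LLX}. Let
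\[
s(y)=R\{\kappa_Y(\cdot,y)-EG\},\qquad \hat s(y)=\hat R\{\kappa_Y(\cdot,y)-E_nG\},\qquad \|t\|_n^2=E_n\|t(Y)\|^2 .
\]
Let $\ca F$ be any class of $\ca H$-valued functions of $y$, each of which takes its values in some Tucker subspace of size $d$. Let $\hat t$ minimize $\|\hat s-t\|_n$ over $\ca F$. Let $\hat{\ca E}$ be the fitted envelope, that is, a Tucker or CP subspace of size $d$ containing the values of $\hat t$, and let $\hat P$ be its projection.

\begin{theorem}\label{thm:fit}
Suppose $E\|F\|^2$ and $E\|G\|^2$ are finite, Assumption~\ref{as:source} holds, and $\|\hat R-R\|_\vee=O_P(\rho_n)$ for some $\rho_n\ge n^{-1/2}$. Then
\begin{equation}\label{eq:oracle}
\|\hat t-s\|_n\le\inf_{t\in\ca F}\|t-s\|_n+O_P(\rho_n).
\end{equation}
If, in addition, Assumption~\ref{as:env} holds and $s\in\ca F$, then the following statements hold.
\begin{enumerate}
\item $\|\hat P\hat R-R\|_\HS=O_P(\rho_n)$.
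\item (Tucker form.) If $\hat P=\hat P_1\otimes\cdots\otimes\hat P_m$ with $\hat P_k$ of rank $d_k$, then $\|\hat P_k-P_k\|_\HS=O_P(\rho_n)$ for each $k$.
\item (CP form.) Suppose $R=\sum_{j=1}^d(f_{j1}\otimes\cdots\otimes f_{jm})\otimes h_j$, where the factors are orthonormal within each mode, $h_j\ne0$, and $h_j\ne\pm h_l$ for $j\ne l$. If $\hat{\ca E}$ is a CP subspace with factors $\hat f_{jk}$, then, after relabeling and changes of sign, $\max_{j,k}\|\hat f_{jk}-f_{jk}\|=O_P(\rho_n)$.
\end{enumerate}
\end{theorem}

No bracketing condition is needed, and \eqref{eq:oracle} holds even when the envelope is infinite-dimensional. For matrices, the condition on the $h_j$ is necessary for the factors to be identifiable. When $F$ is bounded, the last two parts imply that the sufficient predictors $\langle f_1\otimes\cdots\otimes f_m,F(x)\rangle$ are estimated at the rate $\rho_n$ uniformly in $x$.

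\begin{corollary}\label{cor:rate}
\begin{enumerate}
\item Under the hypotheses of Theorem~6 of \citet{LLX}, Theorem~\ref{thm:fit} applies with $\rho_n=\eps_n^\beta+\eps_n^{-1}n^{-1/2}$.
\item Suppose Assumptions~\ref{as:bounded} and~\ref{as:source} hold with $\beta\le1$, and either \eqref{eq:lin} holds or $\beta+1/b>1/2$. If $\eps=\eps_n(b)$, then Theorem~\ref{thm:fit} applies with $\rho_n=\eps_n(b)^\beta$.
\end{enumerate}
\end{corollary}

The first part is the conjecture of \citet{LLX}. The second improves it by a power of $n$ whenever $b>1$, without changing the estimator.

\section{Mode-by-Mode Estimation of the Tucker Envelope}

The rate in Corollary~\ref{cor:rate} is set by the roughest mode. We now show that a smoother mode need not pay for the others. Fix $k$, let $N=\lfloor n/4\rfloor$, and take two disjoint subsamples of size $2N$.

\medskip\noindent\textbf{Step 1. Pilot spaces.} On the first subsample, compute the ridge estimator $\hat R^0$ with parameter $n^{-1/4}$. For $l\ne k$, let $P_l^0$ project onto the $d$ leading left singular vectors of $\hat R^0_{(l)}$, or onto $\ca H_l$ if its dimension is less than $d$. Let $\Pi$ be the projection on $\ca H$ that acts as $P_l^0$ in each mode $l\ne k$ and as the identity in mode $k$.

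\medskip\noindent\textbf{Step 2. One pass of gradient descent.} On the second subsample, form $\tilde F_a=(F_{2a}-F_{2a-1})/\sqrt2$ and $\tilde G_a=(G_{2a}-G_{2a-1})/\sqrt2$. With $\gamma=1/(N\eps)$ and $A_0=0$, compute
\[
A_a=A_{a-1}+\gamma\,\tilde F_a\otimes(\tilde G_a-A_{a-1}^*\tilde F_a),\qquad a=1,\ldots,N .
\]

\noindent\textbf{Step 3. The mode space.} Let $\tilde P_k$ project onto the $d_k$ leading left singular vectors of $(\Pi A_N)_{(k)}$.

\medskip
Each step is linear algebra in the span of the observed features. For fixed $m$ and $r$, the cost is therefore polynomial in $n$. Steps~1 and~3 form one sweep of higher-order orthogonal iteration \citep{DeLathauwer,ZhangXia}. Step~2 is online kernel least squares \citep{YP,DB,ShiYang}. We use it in place of ridge regression because it avoids both the restriction $\beta\le1$ and the last term of \eqref{eq:inj}.

\begin{theorem}\label{thm:mode}
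Suppose Assumptions~\ref{as:bounded}--\ref{as:env} hold, with any $\beta>0$, and the $d_k$th singular value of $R_{(k)}$ is at least $\sigma>0$. If $4/N\le\eps\le1$, then
\[
E\|\tilde P_k-P_k\|_\HS^2\le C\Big\{\eps^{2\beta}+\frac{D_k(\eps)}{n\eps}\Big\},
\]
where $C$ may also depend on $\sigma$. In particular, $\eps=\eps_n(b_k)$ gives
\[
E\|\tilde P_k-P_k\|_\HS^2=O\big(n^{-2\beta/(2\beta+1+1/b_k)}\big).
\]
\end{theorem}

The spectra of the other modes do not enter the bound, not even through the constant. The reason is that projecting the other modes does not change the range of $R_{(k)}$ as long as its rank is preserved, so the pilot spaces need only be consistent. Applying the theorem to every mode estimates the whole Tucker envelope at the rate $\eps_n(b)^\beta$, for all $\beta>0$ and without \eqref{eq:lin}.

\section{Convergence in the Prediction Norm}

The functions $\langle Rh,F(X)\rangle$, $h\in\ca H_Y$, are the predictors that $R$ provides. Since $\operatorname{var}\langle Ah,F\rangle=\|\Sigma^{1/2}Ah\|^2$, their error in $L_2(P_X)$, modulo constants, is measured by the norm $\|\Sigma^{1/2}A\|_\HS$. To attain the optimal rate in this norm, we impose the envelope inside the regression.

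Let $\ca M$ be a set of operators containing $R$, each with range in some Tucker subspace of size $d$. Both the Tucker and the CP models are of this kind. Define
\[
J(A)=E_n\|G-E_nG-A^*(F-E_nF)\|^2+\eps\|A-R_0\|_\HS^2,
\]
where $R_0=0$ if $\beta\le1/2$ and $R_0=\hat R$ if $\beta>1/2$. The second choice is a constrained form of iterated Tikhonov regularization. Let $\check R\in\ca M$ be a minimizer of $J$, or any estimator in $\ca M$ with $J(\check R)\le J(R)$.

\begin{theorem}\label{thm:pred}
Suppose Assumptions~\ref{as:bounded}--\ref{as:env} hold with $\beta\le1$, and \eqref{eq:tune} holds. If $\beta>1/2$, suppose also that $n\eps^2\ge\log n$. Then
\[
E\|\check R-R\|_\HS^2+\eps^{-1}E\|\Sigma^{1/2}(\check R-R)\|_\HS^2\le C\Big\{\eps^{2\beta}+\frac{D(\eps)}{n\eps}\Big\}.
\]
\end{theorem}

The choice $\eps=\eps_n(b)$ meets the tuning conditions for large $n$. It gives the rates $\eps_n(b)^\beta$ and $\eps_n(b)^{\beta+1/2}$ in the two norms simultaneously. The theorem requires neither \eqref{eq:lin} nor a lower bound on any singular value.

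\section{Lower Bounds}

Let $Y\in\{-1,1\}$ and $\kappa_Y(y,y')=(1+yy')/8$. Given the mode kernels and the distribution of $X$, let $\ca P(\sigma)$ be the set of distributions of $(X,Y)$ that satisfy \eqref{eq:lin}, Assumption~\ref{as:source} with $\|S\|\le1$, Assumption~\ref{as:env} with $d=1$, and $\|R\|_\HS\ge\sigma$. Call an estimator \emph{linear} if it has the form $B_0+\sum_{a=1}^nB_aY_a$, where the operators $B_a$ are functions of $X_1,\ldots,X_n$. The ridge estimator is linear for any choice of $\eps$ that does not use the responses.

\begin{theorem}\label{thm:lower}
Let $\beta>0$ and $m,p_1,\ldots,p_m\ge2$.
\begin{enumerate}
\item Let $b_1,\ldots,b_m\in(1,\infty)$. There exist kernels and a distribution of $X$ satisfying Assumption~\ref{as:bounded} and $\lambda_j(\Lambda_k)\asymp j^{-b_k}$, and constants $c,\sigma>0$, with the following property. For all large $n$, all $k$, and all estimators $\bar P$ and $\bar R$, each of the events
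\begin{gather*}
\|\bar P-P_k\|_\HS\ge c\,\eps_n(b_k)^\beta,\\
\|\bar R-R\|_\HS\ge c\,\eps_n(b)^\beta,\qquad
\|\Sigma^{1/2}(\bar R-R)\|_\HS\ge c\,\eps_n(b)^{\beta+1/2}
\end{gather*}
has probability at least $1/8$ under some member of $\ca P(\sigma)$. The first bound holds even if the spaces $\ca S_l$, $l\ne k$, are known.
\item Let $b\in(1,\infty)$ and $b^\circ=1+(b-1)/m$. There exist kernels and a distribution of $X$ satisfying Assumption~\ref{as:bounded} and $\lambda_j(\Lambda_k)\asymp j^{-b}$ for all $k$, and a constant $c>0$, such that for all large $n$ every linear estimator $\bar R$ satisfies
\[
\sup_{\ca P(0)}E\|\bar R-R\|_\HS^2\ge c\,\eps_n(b^\circ)^{2\beta}.
\]
\end{enumerate}
\end{theorem}

The bounds in Theorems~\ref{thm:mode} and~\ref{thm:pred} are uniform over $\ca P(\sigma)$, so part~1 shows that they are minimax optimal. Theorem~\ref{thm:pred} is also uniform over $\ca P(0)$. Since $b^\circ<b$, part~2 shows that its rate cannot be reached by a sharper analysis of $\hat R$, or by any other spectral regularization that is linear in the response.

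\section{Conclusion}

Preserving the tensor structure changes the exponent of the convergence rate in nonlinear SDR. The regression operator can be estimated at the rate of its roughest mode, and each mode space at the rate that would be optimal if the others were known.

The faster rates require bounded kernels, take the feature map as given, and use tuning parameters that depend on $\beta$ and the mode exponents. Theorems~\ref{thm:fit} and~\ref{thm:pred} concern nonconvex criteria, and only Theorem~\ref{thm:mode} comes with a computational guarantee. The lower bounds are proved for particular kernels, so they establish optimality over the class of problems with given exponents and not for each kernel separately. We have not studied data-driven tuning or finite-sample performance.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

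\subsection{Preliminaries}

For a real random variable $Z$, write $[Z]_2=(EZ^2)^{1/2}$. We use three published inequalities.

\medskip\noindent(I1) \citep{Pinelis}. If $\zeta_a$ are independent, centered elements of a separable Hilbert space with $\|\zeta_a\|\le K$ and $\sum_aE\|\zeta_a\|^2\le v$, then $P(\|\sum_a\zeta_a\|>\sqrt{2vx}+Kx)\le2e^{-x}$ for all $x>0$.

\medskip\noindent(I2) (\citealp[Theorem~7.7.1]{Tropp}; see \citealp{Minsker} for Hilbert spaces). Let $T_a$ be i.i.d., centered, self-adjoint Hilbert--Schmidt operators with $\|T_a\|\le K$ and $ET_a^2\preceq B$. For $0<\alpha<1$, put $x=\log\{8\tr(B)/(\alpha\|B\|)\}$. With probability at least $1-\alpha$, $\|n^{-1}\sum_aT_a\|$ is at most a universal constant times $\sqrt{\|B\|x/n}+Kx/n$.

\medskip\noindent(I3) \citep{Cordes}. For positive operators $A,B$ and $0\le\theta\le1$, $\|A^\theta B^\theta\|\le\|AB\|^\theta$.

\medskip
We also record some elementary facts. Completing $w/\|w\|$ to an orthonormal basis in the definition of the partial trace, and using $\min(1,x)\log2\le\log(1+x)$, we obtain
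\begin{equation}\label{eq:pt}
\langle f\otimes w,V(f\otimes w)\rangle\le\langle f,V_kf\rangle\|w\|^2,\qquad
\sum_j\min\{1,\lambda_j(V_k)/\eps\}\le2\Gamma_\eps(V_k).
\end{equation}
A Tucker subspace of size $d$ has an orthonormal basis of at most $d^m$ elementary tensors. Hence, if $P$ projects onto a subspace of it,
\begin{equation}\label{eq:proj}
\|PA\|_\HS\le d^{m/2}\|A\|_\vee .
\end{equation}
Let $B$ have rank at most $j$, and let $Q$ project onto the $j$ leading left singular vectors of $\hat B$. Then $Q\hat B$ is a best rank-$j$ approximation of $\hat B$, so
\begin{equation}\label{eq:EY}
\|(I-Q)B\|_\HS\le\|(I-Q)\hat B\|_\HS+\|\hat B-B\|_\HS\le2\|\hat B-B\|_\HS .
\end{equation}
If $B$ has rank $j$ and $j$th singular value at least $\sigma$, $P$ projects onto its range, and $Q$ is any projection of rank $j$, then
\begin{equation}\label{eq:sin}
\|Q-P\|_\HS=\sqrt2\,\|(I-Q)P\|_\HS\le\sqrt2\,\sigma^{-1}\|(I-Q)B\|_\HS .
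\end{equation}
Under Assumption~\ref{as:env}, we may compose $S$ with the projection onto $\ker(R)^\perp$, whose dimension is at most $d^m$. We may therefore assume $\|S\|_\HS\le C$ in that case.

\begin{proof}[Proof of Proposition~\ref{prop:mode}]
Part~1 follows from $\Gamma_\eps(V)\le\tr(V)/\eps$ and $\tr(\Lambda_k)=\tr(\Sigma)\le1/4$. For part~2, bound $\Gamma_\eps(\Lambda_k)$ by $\int_0^\infty\log(1+cx^{-b_k}/\eps)\,dx$, which is a finite multiple of $\eps^{-1/b_k}$. For part~3, use $\Sigma\preceq E(F\otimes F)$ and the Cauchy--Schwarz inequality:
\[
\langle f,\Lambda_kf\rangle\le E\Big\|\sum_{i=1}^r\langle f,\phi_{ik}\rangle\bigotimes_{l\ne k}\phi_{il}\Big\|^2\le rK^{2(m-1)}\sum_{i=1}^rE\langle f,\phi_{ik}\rangle^2 .\qedhere
\]
\end{proof}

\subsection{A maximal inequality over Tucker subspaces}

Fix $\eps>0$. For a positive trace-class operator $V$ on $\ca H$, let
\[
D_V=1+\min\Big\{\Gamma_\eps(V),\sum_k\Gamma_\eps(V_k)\Big\},\qquad |t|_V^2=\|t\|^2+\eps^{-1}\langle t,Vt\rangle .
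\]
Then $D_\Sigma=D(\eps)$, and $V\preceq V'$ implies $D_V\le D_{V'}$. Let $\ca T$ be the union of all Tucker subspaces of size $2d$, and let $L=(2d)^m$. The next lemma extends the net argument for finite-dimensional random tensors \citep{TS} to an arbitrary covariance on $\ca H$.

\begin{lemma}\label{lem:max}
Let $M_1,\ldots,M_n:\ca H_Y\to\ca H$ be independent and centered, with $\|M_a\|_\HS\le1$ and $n^{-1}\sum_aE(M_aM_a^*)\preceq V$. Let $\bar M$ be their average and $\omega=\sup\{\|\bar M^*t\|:t\in\ca T,\ |t|_V\le1\}$. Then
\[
[\omega]_2\le C\big(\sqrt{\eps D_V/n}+D_V/n\big).
\]
\end{lemma}

\begin{proof}
If $|t|_V\le1$, then $\|V_\eps^{1/2}t\|^2\le\eps$. Hence
\[
E\omega^2\le\eps E\|V_\eps^{-1/2}\bar M\|_\HS^2\le\eps n^{-1}\tr(VV_\eps^{-1})\le\eps\Gamma_\eps(V)/n .
\]
It remains to prove the bound with $D'=1+\sum_k\Gamma_\eps(V_k)$ in place of $D_V$. Let $Q_k$ be the spectral projection of $V_k$ for the eigenvalues exceeding $\eps$, and let $Q=Q_1\otimes\cdots\otimes Q_m$. By \eqref{eq:pt},
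\[
\operatorname{rank}(Q_k)+\eps^{-1}\tr\{(I-Q_k)V_k\}\le2\Gamma_\eps(V_k).
\]
We bound $\bar M^*(I-Q)t$ and $\bar M^*Qt$ separately.

\emph{The complement of $Q$.} Let each $Q_k$ act on its own mode. These projections commute, so $I-Q\preceq\sum_k(I-Q_k)$. Therefore
\[
E\|(I-Q)\bar M\|_\HS^2\le n^{-1}\sum_k\tr\{(I-Q_k)V_k\}\le2\eps D'/n .
\]
Since $\|t\|\le1$, this controls $\bar M^*(I-Q)t$ uniformly in $t$.

\emph{The range of $Q$.} For $f\in\ca H_k$, put $|f|_k^2=\|f\|^2+\eps^{-1}\langle f,V_kf\rangle$. By \eqref{eq:pt}, $|f\otimes w|_V\le|f|_k\|w\|$. Every admissible $t$ is a sum of $L$ elementary tensors whose factors have norm at most one. For such an elementary tensor $e$, telescoping writes $(I-Q)e$ as a sum of $m$ elementary tensors. The $k$th has a factor $(I-Q_k)f_k$ with $|(I-Q_k)f_k|_k\le\sqrt2$. Thus $|Qt|_V\le1+\sqrt2mL$.

In $\ran(Q_k)$, the unit ball of $\|\cdot\|$ contains that of $|\cdot|_k$, and the ratio of their volumes is at most $\exp\{\Gamma_\eps(V_k)/2\}$. By volume comparison, for each $j\ge0$ the first ball contains a $2^{-j}$-net of itself, in the norm $|\cdot|_k$, of cardinality at most
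\[
(3\cdot2^j)^{\operatorname{rank}(Q_k)}\exp\{\Gamma_\eps(V_k)/2\}.
\]
Let $t_j$ be obtained from $Qt$ by replacing each of its $mL$ factors by a nearest net point, and put $t_{-1}=0$. Telescoping again gives $|t_j-Qt|_V\le mL2^{-j}$. Hence $Qt=\sum_{j\ge0}(t_j-t_{j-1})$. As $t$ varies, the $j$th increment ranges over a nonrandom set $\ca U_j$ with $\log\#\ca U_j\le CD'(j+1)$, and $|u|_V\le C2^{-j}$ for every $u\in\ca U_j$.

For fixed $u$, the elements $M_a^*u$ are bounded by $|u|_V$ and satisfy $\sum_aE\|M_a^*u\|^2\le n\eps|u|_V^2$. By (I1), a union bound and integration of the tail,
\[
\Big[\max_{u\in\ca U_j}\|\bar M^*u\|\Big]_2\le C2^{-j}\big\{\sqrt{\eps D'(j+1)/n}+D'(j+1)/n\big\}.
\]
Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inj}}

Write $D=D(\eps)$, $\bar F=F-EF$ and $\xi=G-EG-R^*\bar F$. Then $\|\bar F\|\le1$, $\|\xi\|\le K:=1+\|S\|$, $E\xi=0$ and $E(\bar F\otimes\xi)=0$. Put
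\[
W=\hSig_{FY}-\hSig R=E_n\{(F-E_nF)\otimes\xi\},\qquad W_0=E_n(\bar F\otimes\xi).
\]
By (I1), each of $\|E_n\bar F\|$, $\|E_n\xi\|$, $\|W\|_\HS$, $\|\hSig-\Sigma\|_\HS$ and $\|\hSig_{FY}-\Sigma_{FY}\|_\HS$ has fourth moment at most $Cn^{-2}$. Since $W_0-W=E_n\bar F\otimes E_n\xi$, we also have $[\|W-W_0\|_\HS]_2\le C/n$. The error decomposes as
\begin{equation}\label{eq:dec}
\hat R-R=\hSig_\eps^{-1}W-\eps\hSig_\eps^{-1}\Sigma^\beta S .
\end{equation}

\emph{The sample covariance.} Let $Z_a=\Sigma_\eps^{-1/2}\bar F_a$ and $T_a=Z_a\otimes Z_a-\Sigma\Sigma_\eps^{-1}$. Then $\|T_a\|\le1/\eps$ and $ET_a^2\preceq B:=\eps^{-1}(\Sigma\Sigma_\eps^{-1}+e\otimes e)$ for any unit vector $e$. Here $1/\eps\le\|B\|\le2/\eps$ and $\tr(B)/\|B\|\le1+1/\eps\le2n$. Apply (I2) to the $T_a$, and (I1) to the centering term $\|E_nZ\|^2\le\|E_n\bar F\|^2/\eps$. If $C_0$ is large enough, we obtain an event $\Omega_n$ of probability at least $1-n^{-5}$ on which
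\[
\eta:=\|\Sigma_\eps^{-1/2}(\hSig-\Sigma)\Sigma_\eps^{-1/2}\|\le C_1\sqrt{\log n/(n\eps)}\le1/2,
\]
with $C_1$ universal. On this event, $\hSig_\eps\succeq\Sigma_\eps/2$.

\emph{The bias.} We have $\|\eps\hSig_\eps^{-1}\Sigma^\beta\|\le\eps^\beta\|\hSig_\eps^{-\beta}\Sigma^\beta\|$. If $\beta\le1/2$, (I3) bounds this on $\Omega_n$ by $\eps^\beta\|\hSig_\eps^{-1/2}\Sigma^{1/2}\|^{2\beta}\le(2\eps)^\beta$. If $\beta>1/2$, (I3) bounds it by
\[
\eps^\beta\|\hSig_\eps^{-1}\Sigma\|^\beta\le\eps^\beta+\|\hSig-\Sigma\|^\beta ,
\]
and $[\|\hSig-\Sigma\|^\beta]_2\le Cn^{-\beta/2}$. Now $n^{-\beta/2}\le\eps^\beta$ when $\eps\ge n^{-1/2}$, while $n^{-\beta/2}\le n^{-1/4}\le(n\eps)^{-1/2}$ otherwise.

\emph{The noise.} Apply Lemma~\ref{lem:max} with $M_a=K^{-1}\eps\Sigma_\eps^{-1}\bar F_a\otimes\xi_a$ and $V=\eps^2\Sigma\Sigma_\eps^{-2}$. Since $V\preceq\Sigma$, we have $D_V\le D\le n\eps$. Since $V\preceq\eps I$, we have $|t|_V\le\sqrt2\|t\|$. Therefore
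\[
[\|\Sigma_\eps^{-1}W_0\|_\vee]_2\le C\sqrt{D/(n\eps)} .
\]
Replacing $W_0$ by $W$ adds at most $C/(n\eps)$. On $\Omega_n$,
\[
\|(\hSig_\eps^{-1}-\Sigma_\eps^{-1})W\|\le\|\hSig_\eps^{-1}\Sigma_\eps^{1/2}\|\,\eta\,\|\Sigma_\eps^{-1/2}W\|\le\sqrt2\,\eps^{-1}\eta\|W\|_\HS .
\]
Combining these bounds in \eqref{eq:dec} gives
\begin{equation}\label{eq:ms}
[\|\hat R-R\|_\vee1_{\Omega_n}]_2\le C\big\{\eps^\beta+\sqrt{D/(n\eps)}+\sqrt{\log n}/(n\eps^{3/2})\big\},
\end{equation}
which implies \eqref{eq:inj}.

\emph{The noise under \eqref{eq:lin}.} Now $E(\xi\mid X)=0$. Conditionally on $X_1,\ldots,X_n$, apply Lemma~\ref{lem:max} with $M_a=K^{-1}\eps\hSig_\eps^{-1}(F_a-E_nF)\otimes\xi_a$ and $V=\eps^2\hSig\hSig_\eps^{-2}$. As above,
\[
E(\|\hSig_\eps^{-1}W\|_\vee\mid X_1,\ldots,X_n)\le C\big\{\sqrt{D_{\hSig}/(n\eps)}+D_{\hSig}/(n\eps)\big\}.
\]
Let $\{e_j\}$ be an eigenbasis of $\Sigma$. By Jensen's inequality for spectral measures, $\Gamma_\eps(\hSig)\le\sum_j\log(1+\langle e_j,\hSig e_j\rangle/\eps)$. Since $E\hSig\preceq\Sigma$, concavity gives $E\Gamma_\eps(\hSig)\le\Gamma_\eps(\Sigma)$. The same argument applies to each partial trace, so $ED_{\hSig}\le D$. Hence $E\|\hSig_\eps^{-1}W\|_\vee\le C\sqrt{D/(n\eps)}$, which proves the last assertion.\qed

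\subsection{Proofs of Theorem~\ref{thm:fit} and Corollary~\ref{cor:rate}}

Let $e_n$ be the supremum of $\|P(\hat s-s)\|_n$ over all projections $P$ onto Tucker subspaces of size $2d$. Since
\[
\hat s(Y)-s(Y)=(\hat R-R)(G-E_nG)-R(E_nG-EG),
\]
inequality \eqref{eq:proj} gives $e_n=O_P(\rho_n)$. For $t\in\ca F$, the values of $\hat t-t$ lie in a single Tucker subspace of size $2d$. Expanding $\|\hat t-\hat s\|_n^2\le\|t-\hat s\|_n^2$, we find
\[
\|\hat t-s\|_n^2-\|t-s\|_n^2\le2E_n\langle(\hat s-s)(Y),(\hat t-t)(Y)\rangle\le2e_n(\|\hat t-s\|_n+\|t-s\|_n).
\]
Thus $\|\hat t-s\|_n\le\|t-s\|_n+2e_n$, which proves \eqref{eq:oracle}.

\emph{Part 1.} Let $\Sigma_{YY}$ be the covariance operator of $G$. If $\Sigma_{YY}h=0$, then $\Sigma_{FY}h=0$, and so $Rh=0$. Hence the quadratic form of $\Sigma_{YY}$ is positive definite on the finite-dimensional space $\ker(R)^\perp$. By the law of large numbers, there is a $c>0$ such that $E_n\{s(Y)\otimes s(Y)\}\succeq cRR^*$ with probability tending to one. On this event,
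\[
\sqrt c\,\|(I-\hat P)R\|_\HS\le\|(I-\hat P)s\|_n\le\|\hat t-s\|_n\le2e_n .
\]
Part~1 now follows from $\hat P\hat R-R=\hat P(\hat R-R)-(I-\hat P)R$ and \eqref{eq:proj}.

\emph{Part 2.} We have $\|(I-\hat P_k)R_{(k)}\|_\HS\le\|(I-\hat P)R\|_\HS$. Apply \eqref{eq:sin}.

\emph{Part 3.} Choose $h$ outside a finite union of hyperplanes, so that the numbers $c_j=\langle h_j,h\rangle$ are nonzero and have distinct absolute values. Write
\[
Rh=\sum_jc_j\bigotimes_kf_{jk},\qquad \hat P\hat Rh=\sum_j\hat c_j\bigotimes_k\hat f_{jk},
\]
with labels chosen so that $|c_j|$ and $|\hat c_j|$ are nonincreasing. Let $\delta_n$ be the distance between these two tensors; by part~1, $\delta_n=O_P(\rho_n)$. The Gram operators of their mode-$k$ unfoldings are $\sum_jc_j^2f_{jk}\otimes f_{jk}$ and $\sum_j\hat c_j^2\hat f_{jk}\otimes\hat f_{jk}$. They differ by at most $\delta_n(2\|Rh\|+\delta_n)$ in norm, and the nonzero eigenvalues of the first are simple. By the theorem of \citet{DK}, a unit eigenvector of a simple eigenvalue moves, up to sign, by at most a constant times the norm of the perturbation divided by the eigenvalue gap. This proves the claim when $\delta_n\le1$. When $\delta_n>1$, the errors are at most $2\le2\delta_n$.\qed

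\medskip
For Corollary~\ref{cor:rate}, part~1 follows from \eqref{eq:old} and $\|\cdot\|_\vee\le\|\cdot\|$. For part~2, let $\eps=\eps_n(b)$. Then $D(\eps)=O(\eps^{-1/b})$ and $n\eps=\eps^{-2\beta-1/b}$, so \eqref{eq:tune} holds for large $n$. The second term of \eqref{eq:inj} is $O(\eps^\beta)$. The third equals $\sqrt{\log n}\,\eps^{2\beta+1/b-1/2}$, which is $o(\eps^\beta)$ when $\beta+1/b>1/2$.\qed

\subsection{Proof of Theorem~\ref{thm:mode}}

\emph{The covariance of $A_N$.} The argument bounds the covariance of the iterates in the operator order, as in \citet{DB} and \citet{Jain}. We have $E(\tilde F_a\otimes\tilde F_a)=\Sigma$, $E(\tilde F_a\otimes\tilde G_a)=\Sigma R$, and $\|\tilde F_a\|,\|\tilde G_a\|\le1$. Put $\zeta_a=\tilde G_a-A_{a-1}^*\tilde F_a$. The operators $M_a=\tilde F_a\otimes\zeta_a-\Sigma(R-A_{a-1})$ are martingale differences, and
\[
A_a=\{I-(I-\gamma\Sigma)^a\}R+\gamma\sum_{i=1}^a(I-\gamma\Sigma)^{a-i}M_i .
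\]
Let $v_a=\|E(A_aA_a^*)\|$. Since $A_{a-1}$ is independent of $\tilde F_a$, we have $E(\|\zeta_a\|^2\mid\tilde F_a)\le2+2v_{a-1}$. Hence
\[
E(M_aM_a^*)\preceq E(\|\zeta_a\|^2\,\tilde F_a\otimes\tilde F_a)\preceq2(1+v_{a-1})\Sigma .
\]
Put $\varphi(x)=\min(1,x/\eps)$. For $0\le x\le1$, we have $\gamma^2x\sum_{i=0}^{N-1}(1-\gamma x)^{2i}\le\gamma\varphi(x)$. It follows that, for $a\le N$,
\begin{equation}\label{eq:cov}
E\{(A_a-EA_a)(A_a-EA_a)^*\}\preceq2\gamma\big(1+\max_{i<a}v_i\big)\varphi(\Sigma).
\end{equation}
Since $\|EA_a\|\le\|R\|$ and $\gamma\le1/4$, this gives $v_a\le\|R\|^2+(1+\max_{i<a}v_i)/2$. By induction, $v_a\le2\|R\|^2+1$. The right side of \eqref{eq:cov} is therefore at most $C\gamma\varphi(\Sigma)$.

\emph{Projection on the pilot spaces.} Condition on the first subsample. The range of $\Pi$ has an orthonormal basis $\{e_j\otimes w_i\}$, where $\{e_j\}$ is an eigenbasis of $\Lambda_k$ and $i$ takes at most $d^{m-1}$ values. Since $\varphi(\Sigma)\preceq I$ and $\varphi(\Sigma)\preceq\Sigma/\eps$, \eqref{eq:pt} gives
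\[
\tr\{\Pi\varphi(\Sigma)\}\le d^{m-1}\sum_j\min\{1,\lambda_j(\Lambda_k)/\eps\}\le CD_k(\eps).
\]
Moreover, $\|EA_N-R\|_\HS\le\|S\|_\HS\sup_{x\ge0}x^\beta e^{-x/\eps}\le C\eps^\beta$. Thus
\begin{equation}\label{eq:contract}
E\|\Pi(A_N-R)\|_\HS^2\le C\{\eps^{2\beta}+D_k(\eps)/(n\eps)\}.
\end{equation}

\emph{The pilot.} Let $\eps_0=n^{-1/4}$ and $R'=\Sigma_{\eps_0}^{-1}\Sigma_{FY}$. Then $\|R'\|\le\|R\|$ and $\|R'-R\|_\HS\le C\eps_0^{\min(\beta,1)}$. With sample operators computed on the first subsample,
\[
\hat R^0-R'=\hSig_{\eps_0}^{-1}\{\hSig_{FY}-\Sigma_{FY}-(\hSig-\Sigma)R'\},
\]
so $E\|\hat R^0-R'\|_\HS^4\le C/n$. By Markov's inequality, the event $\|\hat R^0-R\|_\HS\le\sigma/(4m)$ fails with probability at most $C/n$, where $C$ now depends on $\sigma$. On this event, \eqref{eq:EY} gives
\[
\|R-\Pi R\|_\HS\le\sum_{l\ne k}\|(I-P_l^0)R_{(l)}\|_\HS\le\sigma/2 .
\]
The $d_k$th singular value of $(\Pi R)_{(k)}$ is then at least $\sigma/2$. Its range is contained in $\ca S_k$, and hence equals $\ca S_k$. By \eqref{eq:EY} and \eqref{eq:sin},
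\[
\|\tilde P_k-P_k\|_\HS\le4\sqrt2\,\sigma^{-1}\|\Pi(A_N-R)\|_\HS .
\]
Off this event, $\|\tilde P_k-P_k\|_\HS^2\le2d$. The theorem follows from \eqref{eq:contract} and $1/n\le D_k(\eps)/(n\eps)$.\qed

\subsection{Proof of Theorem~\ref{thm:pred}}

We keep the notation of the proof of Theorem~\ref{thm:inj}. Let $\Delta=\check R-R$ and $|\Delta|^2=\|\Delta\|_\HS^2+\eps^{-1}\|\Sigma^{1/2}\Delta\|_\HS^2$. Expanding $J(\check R)\le J(R)$ gives
\begin{equation}\label{eq:basic}
\|\hSig_\eps^{1/2}\Delta\|_\HS^2\le2\langle W,\Delta\rangle_\HS+2\eps\langle R_0-R,\Delta\rangle_\HS .
\end{equation}
On $\Omega_n$, the left side is at least $\eps|\Delta|^2/2$.

The range of $\Delta$ lies in a Tucker subspace of size $2d$. Choose a basis $\{t_l\}$ of this subspace that is orthonormal for $|\cdot|_\Sigma$. Then $\Delta=\sum_lt_l\otimes h_l$, with at most $L$ terms and $\sum_l\|h_l\|^2=|\Delta|^2$. Hence
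\[
\langle W,\Delta\rangle_\HS\le\sqrt L\,\omega_1|\Delta|,\qquad \omega_1=\sup\{\|W^*t\|:t\in\ca T,\ |t|_\Sigma\le1\}.
\]
Lemma~\ref{lem:max} with $M_a=K^{-1}\bar F_a\otimes\xi_a$ and $V=\Sigma$, together with the bound on $W-W_0$, gives $[\omega_1]_2\le C\sqrt{\eps D/n}$.

If $\beta\le1/2$, then $x^{2\beta}\le\eps^{2\beta}(1+x/\eps)$ for $x\ge0$, so
\[
|\langle R_0-R,\Delta\rangle_\HS|\le\|S\|_\HS\|\Sigma^\beta\Delta\|_\HS\le C\eps^\beta|\Delta| .
\]
If $\beta>1/2$, then \eqref{eq:proj} gives $|\langle R_0-R,\Delta\rangle_\HS|\le\sqrt L\,\|\hat R-R\|_\vee|\Delta|$. We apply \eqref{eq:ms}, whose last term is at most $(n\eps)^{-1/2}$ because $n\eps^2\ge\log n$. In both cases, dividing \eqref{eq:basic} by $\eps|\Delta|$ yields
\[
[\,|\Delta|1_{\Omega_n}]_2\le C\{\eps^\beta+\sqrt{D/(n\eps)}\}.
\]
Finally, \eqref{eq:basic} always gives $\eps\|\Delta\|_\HS\le2\|W+\eps(R_0-R)\|_\HS\le C$, so that $|\Delta|^2\le C\eps^{-3}\le Cn^3$. The complement of $\Omega_n$ therefore contributes at most $Cn^{-2}$ to $E|\Delta|^2$.\qed

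\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof, constants may depend on the exponents, but not on $n$.

\emph{Realizing the features.} Let $Z_1,\ldots,Z_m$ take values in $[0,1]$, and let $\psi_k:[0,1]\to\ell_2$ be measurable, with $\|\psi_k\|\le1/2$ and $E\psi_k(Z_k)=0$. Let $u_k(z)\in\mathbb R^{p_k}$ be the unit vector whose first two coordinates are the cosine and sine of $\pi(1+z)/8$. Put $X=\bigotimes_k\{2u_k(Z_k)\}$. Let $\kappa_k$ be the kernel whose feature map sends $2u_k(z)$ to $\psi_k(z)$ and every other vector to zero. Then
\[
F=\psi_1(Z_1)\otimes\cdots\otimes\psi_m(Z_m),
\]
whether or not the mode features are centered. For matrices, \citet{LLX} require full rank, simple singular values, and singular vectors with nonzero first entries. These hold almost surely if we add $(I-u_1u_1^\top)B(I-u_2u_2^\top)$ to $X$, where $u_k=u_k(Z_k)$ and $B$ is independent and uniform on the unit ball of the operator norm. The additional scaled singular vectors have norm at most one, so $F$ is unchanged.

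In both constructions below, $EF=0$. For $A=\Sigma^\beta A'\in\ca H$ with $\|A'\|\le1$, define the distribution of $Y$ by
\[
E(Y\mid X)=\mu_A(X)=\langle A,F\rangle\in[-1/2,1/2].
\]
Identifying $G$ with $(1,Y)/\sqrt8$, we have $R=R_A:=A\otimes(0,1)/\sqrt8$. Condition \eqref{eq:lin} and Assumption~\ref{as:source} hold, with $\|S\|\le1$.

\emph{A hypercube.} We use Assouad's method; see \citet{Tsybakov}. Fix $b'>1$ and put $\lambda=\eps_n(b')$. Suppose $\Sigma$ has orthonormal eigenvectors $v_1,\ldots,v_q$, with $q\asymp\lambda^{-1/b'}$, whose eigenvalues are all of order $\lambda$. Let $A_*=\Sigma^\beta A_*'$ with $\|A_*'\|\le1/2$, and put
\[
A_\tau=A_*+\delta\sum_{j=1}^q\tau_jv_j,\qquad\tau\in\{-1,1\}^q,\qquad\delta^2=\frac{c_0}{n\lambda}.
\]
Then $q\delta^2\asymp c_0\lambda^{2\beta}$. For small $c_0$, every $A_\tau$ therefore has the form $\Sigma^\beta A'$ with $\|A'\|\le1$.

Two distributions on $\{-1,1\}$ with means $\mu,\mu'\in[-1/2,1/2]$ have Kullback--Leibler divergence at most $4(\mu-\mu')^2/3$. If $\tau$ and $\tau'$ differ in one coordinate, the divergence between the corresponding distributions of the sample is thus at most $Cn\lambda\delta^2\le1/2$, for small $c_0$. By Pinsker's inequality, their total variation distance is at most $1/2$. When $\tau$ is uniform, any estimator $\bar\tau$ consequently errs in each coordinate with probability at least $1/4$. Its Hamming distance $H$ from $\tau$ satisfies $EH\ge q/4$, and so
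\begin{equation}\label{eq:ham}
P(H\ge q/8)\ge1/8 .
\end{equation}
Given an estimator of a parameter, let $\bar\tau$ index the hypothesis nearest to it in the norm under consideration. Its error is at least half the distance between the parameters at $\bar\tau$ and $\tau$. On the event in \eqref{eq:ham},
\begin{equation}\label{eq:sep}
\|A_{\bar\tau}-A_\tau\|\ge c\lambda^\beta,\qquad\|\Sigma^{1/2}(A_{\bar\tau}-A_\tau)\|\ge c\lambda^{\beta+1/2}.
\end{equation}

\emph{Part 1.} Let the $Z_k$ be independent and uniform, and let $\psi_k(z)=c_k\sum_{j\ge1}j^{-b_k/2}\cos(j\pi z)e_j$, where $\{e_j\}$ is the standard basis of $\ell_2$ and $c_k$ is small. Then $\Sigma$ is a tensor product of diagonal operators, and $\lambda_j(\Lambda_k)\asymp j^{-b_k}$. Fix $k$ and take $b'=b_k$. Let $v_j$ have the factor $e_{q+j}$ in mode $k$ and $e_1$ in every other mode. Let $A_*=a\,e_1\otimes\cdots\otimes e_1$ with $a=\|\Sigma\|^\beta/2$.

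Each $A_\tau$ is an elementary tensor of norm at least $a$, so its distribution belongs to $\ca P(a/\sqrt8)$. The mode spaces other than $\ca S_k$ do not depend on $\tau$. The space $\ca S_k$ is spanned by $f_\tau=ae_1+\delta\sum_j\tau_je_{q+j}$. The vectors $f_\tau$ have a common norm at most one, and their inner products are nonnegative once $q\delta^2\le a^2$. If $\varrho\in[0,1]$ is the cosine of the angle between two of them, their projections have squared Hilbert--Schmidt distance
\[
2(1-\varrho^2)\ge2(1-\varrho)\ge\|f_\tau-f_{\tau'}\|^2=\|A_\tau-A_{\tau'}\|^2 .
\]
The first bound now follows from \eqref{eq:ham} and \eqref{eq:sep}. The other two follow by choosing a mode with $b_k=b$.

\emph{Part 2.} Draw a level $\ell\ge1$ with probability proportional to $2^{-\ell(b-1)}$. Given $\ell$, draw independent indices $I_1,\ldots,I_m$ uniformly from $\{2^\ell,\ldots,2^{\ell+1}-1\}$, together with independent uniform signs. Let $Z_k$ encode $I_k$ and its sign, and put $\psi_k(Z_k)=\pm e_{I_k}/2$. Both $\Sigma$ and the $\Lambda_k$ are diagonal.

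Level $\ell$ contributes $2^\ell$ eigenvalues of order $2^{-\ell b}$ to $\Lambda_k$, so $\lambda_j(\Lambda_k)\asymp j^{-b}$. It contributes $q=2^{\ell m}$ eigenvalues of order $2^{-\ell(b-1+m)}=q^{-b^\circ}$ to $\Sigma$, with elementary eigenvectors $v_1,\ldots,v_q$. Choose $\ell$ so that these eigenvalues are of order $\lambda=\eps_n(b^\circ)$, and take $A_*=0$. By \eqref{eq:ham} and \eqref{eq:sep}, every estimator of $R$ has average squared error at least $c\lambda^{2\beta}$ under the uniform prior on $\{A_\tau\}$.

These hypotheses need not have rank one. Following the quadratic hull idea of \citet{DLM}, we compare with the uniform prior on $\{\pm\delta\sqrt q\,v_j:j\le q\}$, whose distributions lie in $\ca P(0)$. The two priors have the same mean and covariance. For a linear estimator,
\[
E(\|\bar R-R_A\|_\HS^2\mid X_1,\ldots,X_n)=\Big\|B_0+\sum_aB_a\mu_A(X_a)-R_A\Big\|_\HS^2+\sum_a\|B_a\|_\HS^2\{1-\mu_A(X_a)^2\}.
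\]
The first term is a quadratic polynomial in $A$, so it has the same average under both priors. In the second, every factor $1-\mu_A(X_a)^2$ lies in $[3/4,1]$. The distribution of $X$ does not depend on $A$. Hence the average risk under the rank-one prior is at least $3/4$ of that under the hypercube prior, which completes the proof.\qed

\begin{thebibliography}{99}\small

\bibitem[Blanchard and M\"ucke(2018)]{BM} Blanchard, G. and M\"ucke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18, 971--1013.

\bibitem[Caponnetto and De~Vito(2007)]{CDV} Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 331--368.

\bibitem[Choi et~al.(2026)]{CTL} Choi, C.~F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

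\bibitem[Cordes(1987)]{Cordes} Cordes, H.~O. (1987). \emph{Spectral Theory of Linear Differential Operators and Comparison Algebras}. Cambridge University Press.

\bibitem[Davis and Kahan(1970)]{DK} Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.

\bibitem[De~Lathauwer et~al.(2000)]{DeLathauwer} De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). On the best rank-1 and rank-$(R_1,R_2,\ldots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.} 21, 1324--1342.

\bibitem[Dieuleveut and Bach(2016)]{DB} Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.} 44, 1363--1399.

\bibitem[Donoho et~al.(1990)]{DLM} Donoho, D.~L., Liu, R.~C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.

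\bibitem[Imaizumi and Hayashi(2016)]{IH} Imaizumi, M. and Hayashi, K. (2016). Doubly decomposing nonparametric tensor regression. \emph{Proc. ICML}. arXiv:1506.05967.

\bibitem[Jain et~al.(2017)]{Jain} Jain, P., Kakade, S.~M., Kidambi, R., Netrapalli, P., Pillutla, V.~K. and Sidford, A. (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). \emph{Proc. FSTTCS}.

\bibitem[Kanagawa et~al.(2016)]{Kanagawa} Kanagawa, H., Suzuki, T., Kobayashi, H., Shimizu, N. and Tagami, Y. (2016). Gaussian process nonparametric tensor estimator and its minimax optimality. \emph{Proc. ICML}.

\bibitem[Lee et~al.(2013)]{Lee2013} Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.} 41, 221--249.

\bibitem[Li et~al.(2010)]{Li2010} Li, B., Kim, M.~K. and Altman, N. (2010). On dimension folding of matrix- or array-valued statistical objects. \emph{Ann. Statist.} 38, 1094--1121.

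\bibitem[Li and Song(2017)]{LiSong} Li, B. and Song, J. (2017). Nonlinear sufficient dimension reduction for functional data. \emph{Ann. Statist.} 45, 1059--1095.

\bibitem[Li(1991)]{Li1991} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

\bibitem[Li et~al.(2024)]{LMMG} Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. (2024). Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. \emph{J. Mach. Learn. Res.} 25. arXiv:2312.07186.

\bibitem[Lin et~al.(2025)]{LLX} Lin, D., Li, B. and Xue, L. (2025). Structure-preserving nonlinear sufficient dimension reduction for tensors. arXiv preprint, December 2025.

\bibitem[Minsker(2017)]{Minsker} Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 111--119.

\bibitem[Pinelis(1994)]{Pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

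\bibitem[Shi and Yang(2024)]{ShiYang} Shi, L. and Yang, J.-Q. (2024). Stochastic gradient descent for operator learning in Hilbert spaces: convergence rates and minimax lower bounds. arXiv:2402.04691.

\bibitem[Steinwart et~al.(2009)]{SHS} Steinwart, I., Hush, D. and Scovel, C. (2009). Optimal rates for regularized least squares regression. \emph{Proc. COLT}.

\bibitem[Suzuki et~al.(2016)]{Suzuki} Suzuki, T., Kanagawa, H., Kobayashi, H., Shimizu, N. and Tagami, Y. (2016). Minimax optimal alternating minimization for kernel nonparametric tensor learning. \emph{Adv. Neural Inf. Process. Syst.} 29.

\bibitem[Tomioka and Suzuki(2014)]{TS} Tomioka, R. and Suzuki, T. (2014). Spectral norm of random tensors. arXiv:1407.1870.

\bibitem[Tropp(2015)]{Tropp} Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.

\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

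\bibitem[Ying and Pontil(2008)]{YP} Ying, Y. and Pontil, M. (2008). Online gradient descent learning algorithms. \emph{Found. Comput. Math.} 8, 561--596.

\bibitem[Zhang and Xia(2018)]{ZhangXia} Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64, 7311--7338.

\bibitem[Zhong et~al.(2015)]{Zhong2015} Zhong, W., Xing, X. and Suslick, K. (2015). Tensor sufficient dimension reduction. \emph{WIREs Comput. Stat.} 7, 178--184.

\end{thebibliography}
\end{document}
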